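# WORD-OF-MOUTH COMMUNICATION AND RECURRENT FADS

Claude

*Autonomous unpublished manuscript*

This paper asks whether word-of-mouth learning settles down when samples are large and social memory is long. In the model of Ellison and Fudenberg [1995] it does not. Suppose that a fixed fraction $\alpha$ of the agents revise their choice in each round, and that each samples a large number $N$ of others. With infinite memory, the inferior product has a steady-state share of order $(\log N)/N$. This steady state is unstable, and from almost every initial condition the share rises again and again to $N^{-(1-\alpha)+o(1)}$. With common shocks and a long finite memory, such as any power of $N$, the long-run average share is also $N^{-(1-\alpha)+o(1)}$. Suitable heavy-tailed errors in the reports improve this rate by a power of $N$.

## I. INTRODUCTION

Consumers who once relied on a few acquaintances can now hear from thousands of strangers, whose reports may go back for years. One might expect a population with this much information to settle on the better of two products, leaving only a small and steady residue of mistakes.

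Ellison and Fudenberg [1995] provide a model in which to examine this expectation. In each round a fraction $\alpha$ of the agents sample $N$ others and choose the product with the higher average reported payoff. When $N$ is large the inferior product is never eliminated. But in their Section VI.2, Ellison and Fudenberg argue that this matters little if a long "social memory" averages out the common shocks, because the inferior product's steady-state share is then close to zero. This paper asks whether the population ever reaches that steady state, and what large samples cost if it does not.

Our main finding is that large samples produce recurrent fads. While the inferior product is moderately unpopular, a typical sample contains enough reports to expose it, and its share falls by the factor $1-\alpha$ in each round. The decline, however, destroys the evidence that caused it. The probability of a mistake is exponentially small in the number of reports on the inferior product, and one round can remove a fraction $\alpha$ of these reports. This can raise the probability of a mistake from about $1/N$ to about $N^{-(1-\alpha)}$. The product then returns to favor, is exposed again, and declines again.

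Section IV treats infinite memory and large $N$. The steady state loses stability when $\alpha\log N$ passes $2+o(1)$. For fixed $\alpha$, the system has cycles of every period, and from almost every initial condition it has infinitely many fads of size $N^{-(1-\alpha)+o(1)}$.

Section V shows that these fads determine welfare. Suppose that common shocks sometimes favor the inferior product, and that memory is long relative to $\log N$, with logarithm $N^{o(1)}$. Then the long-run average share of the inferior product is $N^{-(1-\alpha)+o(1)}$. The cost of large samples does vanish, but it exceeds the steady-state estimate by a factor $N^{\alpha+o(1)}$. Its exponent depends on inertia alone, and not on the quality difference or the variance of the noise.

Section VI considers two variations. With infinite memory and inertia of order $1/N$, the cost need not vanish at all, and we compute the worst case. With fixed inertia, adding mean-zero errors with a power-law tail of index $\nu>2$ to the reports changes the long-run share to order $N^{-(1-1/\nu)}$. Thus worse information gives a better outcome whenever $\nu>1/\alpha$.

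Several earlier papers study related effects. Osborne and Rubinstein [1998] and Spiegler [2006] show how inferior alternatives survive when they are judged on a few observations, but there the number of observations per alternative is exogenous. Schlag [1998, 1999] and Celis, Krafft, and Vishnoi [2017] obtain efficiency results for other imitation rules, and Banerjee and Fudenberg [2004] do so for Bayesian agents. The reversals in Bikhchandani, Hirshleifer, and Welch [1992] and Kirman [1993] are set off by random events, while the complex dynamics in Brock and Hommes [1997] and Dawid [1999] come from payoffs that depend on what others do. In our Section IV there is no aggregate randomness and no payoff externality.

Mathematically, the closest models are the population models of Ricker [1954] and Clark [1976], whose capacity for chaos is well known (see May [1976]). Our distortion argument also follows a standard method (see de Melo and van Strien [1993]). To our knowledge, the instability of the word-of-mouth steady state, the exponent $1-\alpha$, and the gain from garbling are new.

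## II. THE MODEL

A continuum of agents choose between products $f$ and $g$. In each period there is an i.i.d. common shock, equal to $\theta>0$ with probability $p$ and to $-\theta$ otherwise, where $1/2<p\le 1$. A user of $g$ receives half of this shock, and a user of $f$ receives minus half of it. Each also receives an independent normal shock with mean zero and standard deviation $\sigma>0$. Thus $g$ is superior, and the expected loss per period is $(2p-1)\theta$ times the share using $f$. We write $\eta=\theta/\sigma$ and hold $p,\theta,\sigma$ fixed throughout.

Periods are grouped into rounds of length $M$, the social memory. Let $y_t$ be the share using $f$ in round $t$, with $0<y_0<1$. At the end of each round a fraction $\alpha\in(0,1)$ of the agents reconsider. Each samples $N$ others, and so has $n=N+1$ reports, counting her own. Every report comes from a period drawn independently and uniformly from the round. An agent who hears about only one product keeps it. Otherwise she chooses the one with the higher average report.

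Let $\pi_t$ be the fraction of periods in round $t$ that favored $g$. The variables $M\pi_t$ are i.i.d. binomial $(M,p)$, and $M=\infty$ means that $\pi_t\equiv p$. Ellison and Fudenberg's basic model is $M=1$, and their models of social memory are $M=2$ and $M=\infty$.

Given $\pi_t=\pi$, reports on $f$ and $g$ are independent copies of
$$X=-S\theta/2+\sigma\zeta\qquad\text{and}\qquad X'=S\theta/2+\sigma\zeta,$$
where $\zeta$ is standard normal, and $S$ is an independent sign that equals $1$ with probability $\pi$. Let $q_{n,k}(\pi)$ be the probability that the mean of $k$ reports on $f$ exceeds the mean of $n-k$ reports on $g$, with $q_{n,0}=0$ and $q_{n,n}=1$. The dynamics are $y_{t+1}=H(y_t;\pi_t)$, where
$$H(y;\pi)=(1-\alpha)y+\alpha h(y;\pi),\qquad h(y;\pi)=\sum_{k=0}^n\binom nk y^k(1-y)^{n-k}q_{n,k}(\pi).\tag{1}$$
We measure the cost of mistakes by $\underline V$ and $\overline V$, the lower and upper limits of $(y_0+\dots+y_{t-1})/t$.

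Below, $C$ and $\kappa$ denote positive constants that do not depend on $n$ and may change from line to line. We write $u\asymp v$ when $\kappa v\le u\le Cv$. Subscripts on $h$ and $H$ denote partial derivatives.

## III. LARGE SAMPLES: A LOCAL ANALYSIS

When $f$ is rare, an agent in effect compares a Poisson number of reports on $f$ with the mean report on $g$. Evaluating all distributions at $\pi=p$, let $\mu=(2p-1)\theta/2$ be that mean, let $q_k$ be the probability that the mean of $k$ copies of $X$ exceeds $\mu$, and define
$$\psi(z)=\sum_{k\ge1}e^{-z}\frac{z^k}{k!}q_k,\qquad \rho=\min_s E\,e^{s(X-\mu)}\in(0,1),\qquad c=1-\rho .$$

**LEMMA 1.** Let $n\to\infty$, with $y\in(0,1)$ and $\pi$ depending on $n$. In (b)–(e), suppose that $\pi\to p$.

(a) If $ny$ is bounded, $h/y\to\infty$. If $n(1-y)$ is bounded, $(1-h)/(1-y)\to\infty$.

(b) If $ny\to z<\infty$, then $h\to\psi(z)$ and $h_y/n\to\psi'(z)$.

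(c) For large $n$, $h\le e^{-\kappa ny}+e^{-\kappa n(1-y)}$.

(d) If $ny\to\infty$ and $y\to0$, then $\log h\sim-cny$, $\;h_y/h\sim-cn$, and $h_{yy}/h=O(n^2)$.

(e) If, in addition to the conditions in (d), $p<1$, then $-h_\pi/h\asymp ny$.

*Remark.* The proof is in Appendix 1. Part (d) says that $h$ behaves like $e^{-cny}$: the more users the inferior product has, the fewer new ones it attracts. Inflow and outflow balance near
$$\bar y=\frac{L}{cn},\qquad\text{where } L=\log n.$$
At that point the elasticity of $h$ is about $-L$, which is unbounded.

Since the lemma holds along every sequence, its estimates are uniform on the corresponding ranges. Fix intervals $P_n$ that contain $p$ and shrink to it, and call $\pi$ *typical* if $\pi\in P_n$. When $M=\infty$ we take $P_n=\{p\}$. For large $n$ and every $\pi$, part (a) gives
$$h\ge2y\ \text{ on }[0,1/n],\qquad 1-h\ge2(1-y)\ \text{ on }[1-1/n,1].\tag{2}$$
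Next fix $\gamma\in(0,1)$, and put $a=(1-\gamma)\bar y$ and $a'=(1+\gamma)\bar y$. For large $n$ and typical $\pi$,
$$h\ge2y\ \text{ on }[0,a],\qquad h\le y-1/n\ \text{ on }[a',1-1/n].\tag{3}$$
To check (3) along a subsequence, use (a) if $ny$ or $n(1-y)$ is bounded, (d) if $ny\to\infty$ and $y\to0$, and (c) otherwise. These inequalities do not involve $\alpha$. They confine the state to an interval.

**LEMMA 2.** Suppose that (2) and (3) hold for some $1/n\le a\le a'\le1-1/n$. Let
$$B=a'+\sup\{h(y;\pi):(1-\alpha)a\le y\le a',\ \pi\in P_n\},\qquad \mathcal T=[(1-\alpha)a,\,B].$$
A state in $\mathcal T$ remains there after a typical round. Moreover, on every path there is a date after which $y_t\in\mathcal T$ whenever the preceding $R=2\lceil n/(\alpha(1-\alpha))\rceil$ rounds were typical.

*Proof.* In a typical round the state can fall only from above $a$, and then by at most the factor $1-\alpha$. It can rise only from below $a'$, and then by at most $h$. This proves invariance.

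By (2), $y_t$ grows by at least the factor $1+\alpha$ while it is below $1/n$, and the same holds for $1-y_t$. So both are eventually at least $(1-\alpha)/n$ forever. From then on, a typical round raises a state below $a$, or lowers a state above $a'$, by at least $\alpha(1-\alpha)/n$. Within $R/2$ typical rounds the state reaches $a$ or more, after which it stays at or above $(1-\alpha)a$. Within another $R/2$ it is at most $a'$, and hence in $\mathcal T$. QED

For fixed $\alpha$ and our choice of $a$ and $a'$, Lemma 1(d) gives
$$B\le n^{-(1-\alpha)(1-\gamma)+o(1)}.\tag{4}$$
The next two sections show that this crude bound is essentially attained.

## IV. STABILITY VERSUS FADS WITH AN INFINITE MEMORY

In this section $M=\infty$, so the system is deterministic. We first determine when the steady state describes long-run behavior.

**THEOREM 1.** For large $N$ there is a unique interior steady state $y^*$. It does not depend on $\alpha$, and $y^*\sim(\log N)/(cN)$. For each $\epsilon>0$, the following hold for all large $N$ and all $\alpha$.

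(a) If $\alpha\log N\le2-\epsilon$, then $y_t\to y^*$ from every initial condition.

(b) If $\alpha\log N\ge2+\epsilon$, then $y_t$ converges from only countably many initial conditions.

*Proof.* By (2) and (3), all interior solutions of $h(y)=y$ lie in $[a,a']$, and there is at least one. Since $h_y<0$ there, the solution is unique, with $h>y$ to its left and $h<y$ to its right. As $\gamma$ is arbitrary, $y^*\sim\bar y$. By (2), no path converges to 0 or 1.

For (a) we use the theorem of Coppel [1955]: if a continuous map of a compact interval into itself has no two-cycle, then every orbit converges. Suppose that for arbitrarily large $n$ there are an $\alpha$ as in (a) and a two-cycle $v_1<v_2$. Then $v_1<y^*<v_2$ and $v_1\ge(1-\alpha)v_2$. Since $\alpha\to0$, both points are asymptotic to $\bar y$.

Let $v$ be their midpoint, let $d=v_2-v_1$, and let $s=(1/\alpha-1/2)d/v$. The equations of the cycle give $h(v_1)=v(1+s)$ and $h(v_2)=v(1-s)$. By Lemma 1(d),
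$$2s\le\log\frac{1+s}{1-s}=\log\frac{h(v_1)}{h(v_2)}=(1+o(1))\,cnd .$$
Hence $2-\alpha\le(1+o(1))\alpha L$, which is a contradiction.

For (b), Lemma 1(d) gives $H_y(y^*)=1-\alpha-(1+o(1))\alpha L<-1$. A convergent path must therefore land exactly on $y^*$. Since $H$ is a nonconstant polynomial, only countably many paths do so. QED

The number 2 is familiar from population biology. If $\alpha L\to r<\infty$ and $u=cn(y-y^*)$, Lemma 1(d) shows that the dynamics converge to $u\mapsto u+r(e^{-u}-1)$, which is Ricker's map in the variable $e^{-u}$.¹

We now fix $\alpha$, so that large samples take the system far beyond this threshold. Fix any $b\in(1-\alpha,1)$, and say that a *fad* occurs when $y_t\ge n^{-b}$. Choose $b_1,b_2$ and $\gamma\in(0,1)$ with
$$(1-\alpha)(1+\gamma)<b_1<b_2<b,$$
and let $\mathcal Q=[b_1\bar y,\,2n^{-b}]$. From here through Section V, and in Appendix 2, lengths and distances between *states* are measured in $\log y$. In particular, $\mathcal T$ has length at most $L$.

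Call a state in $\mathcal T$ *ripe* if $y\le b_2\bar y$ or $y\ge n^{-b}$. In the first case $\alpha h\ge n^{-b_2-o(1)}$ for typical $\pi$. So a ripe state is a fad, or becomes one after a typical round. Every state in $\mathcal T$ within distance $\delta=\min\{\log(b_2/b_1),\log2\}$ of a point outside $\mathcal Q$ is ripe.

Write $G(u)=\log H(e^u;\pi)$ and $\ell=-\log(1-\alpha)$, and note that
$$G'=yH_y/H,\qquad G''=G'-(G')^2+y^2H_{yy}/H .$$
Let $\pi$ be typical and $y\in\mathcal T$. If $y\ge a'$, Lemma 1(d) shows that $h/y$, $h_y$ and $yh_{yy}$ are $O(n^{-\gamma/2})$. Thus
$$G(u)-u+\ell,\quad G'-1,\quad G''\quad\text{are all } O(n^{-\gamma/2})\qquad\text{for } y\ge a'.\tag{5}$$
In particular, $H(a')<b_1\bar y$. If $y\le a'$, then $ny\asymp L$. If also $H(y)\in\mathcal Q$, then $\alpha h/H\ge1-(1-\alpha)(1+\gamma)/b_1>0$. So Lemma 1(d) gives, for $y\le a'$,
$$|G'|\le CL,\qquad |G''|\le CL^2,\qquad\text{and}\quad -G'\ge\kappa L\ \text{ whenever } H(y)\in\mathcal Q.\tag{6}$$

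**LEMMA 3.** For large $n$ the following holds for every sequence of typical rounds. Every interval $J\subset\mathcal T$ of length $d>0$ has a subinterval of length at least $\kappa d/L$, each of whose points leads to a fad within $CL\log(2L/d)$ rounds.

*Remark.* The proof is in Appendix 2. By (5), declines nearly preserve distances, and by (6), each rebound multiplies them by about $L$. An interval of states is therefore stretched until part of it falls into a trough deep enough to start a fad.

**THEOREM 2.** Let $M=\infty$, and fix $\alpha\in(0,1)$ and $\epsilon>0$. For all large $N$:

(a) The system has cycles of every period.

(b) From every initial condition, $\liminf y_t\le(1+\epsilon)y^*$ and $\limsup y_t\le N^{-(1-\alpha)+\epsilon}$.

(c) From Lebesgue-almost every initial condition, $\limsup y_t\ge N^{-(1-\alpha)-\epsilon}$.

*Proof.* (a) Let $v_0=b_1\bar y$. Since $H(a')<v_0\le H(v_0/(1-\alpha))$, there is a $v_1\in(a',v_0/(1-\alpha)]$ with $H(v_1)=v_0$. Likewise, there is a $v_2\in(v_1,v_1/(1-\alpha)]$ with $H(v_2)=v_1$. Now $H(v_0)\ge n^{-b}>v_2$, so
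$$H^3(v_2)>v_2>H(v_2)>H^2(v_2).$$
By Theorem 1 of Li and Yorke [1975], a continuous interval map with such a point has cycles of every period.

(b) By (2) and (3), no path stays above $a'$ forever. The upper bound follows from Lemma 2 and (4). In both cases take $\gamma$ small.

(c) Let $E$ be the set of points in $\mathcal T$ that never lead to a fad. By Lemma 3, $E$ misses a fixed fraction of every subinterval of $\mathcal T$. It therefore has no Lebesgue density points, and so has measure zero. A path with finitely many fads eventually enters $E$, and preimages of null sets under a nonconstant polynomial are null. Finally, take $b<1-\alpha+\epsilon$. QED

---

¹ For a sense of scale, take $p=\eta=1$ and replace $h(y)$ by $\psi(ny)$. In this approximation, local stability is lost at about $\alpha=0.8$ when $N=100$, and at about $\alpha=0.5$ when $N=650$. These figures play no role in the proofs.

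---

## V. THE EFFICIENCY COST OF LARGE SAMPLES

Theorem 2 gives the size of the fads but not their frequency. Time averages of deterministic interval maps can behave strangely at exceptional parameters (Hofbauer and Keller [1990]), and we do not prove a matching lower bound on $\underline V$ when $M=\infty$. With a finite memory, however, the remaining trace of the common shocks is enough to settle the question.

**THEOREM 3.** Fix $p\in(1/2,1)$, $\alpha\in(0,1)$, and $\epsilon>0$. Let the memory $M$ be finite and depend on $N$, with $M/\log N\to\infty$ and $\log M=N^{o(1)}$. For all large $N$ and every initial condition, with probability one,
$$N^{-(1-\alpha)-\epsilon}\le\underline V\le\overline V\le N^{-(1-\alpha)+\epsilon}.$$

*Proof.* Let $P_n=\{\pi:|\pi-p|\le(L/M)^{1/4}\}$. By Hoeffding's inequality, a round is atypical with probability $\beta\le2e^{-2\sqrt{ML}}$, which is smaller than every power of $1/n$. By Lemma 2 and the strong law, the long-run fraction of dates with $y_t\notin\mathcal T$ is at most $R\beta$. Hence $\overline V\le B+R\beta$, and (4) gives the upper bound.

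For the lower bound, suppose first that $y_s\in\mathcal T$ and $y_s\le a'$. Let
$$w=M^{-1/2}+AL/M,\qquad \Pi=[p,p+w],$$
where the constant $A$ is chosen below. For large $n$, $\Pi\subset P_n$. Let $\Gamma(\pi)=\log H(y_s;\pi)$, so that $\Gamma'=(\alpha h/H)(h_\pi/h)$. By Lemma 1(e) and the argument for (6), $|\Gamma'|\le CL$ on $\Pi$, and $-\Gamma'\ge\kappa L$ wherever $H(y_s;\pi)\in\mathcal Q$.

Fix any typical values for the rounds after $s$. We claim that there is an interval in $\Pi$, of ordinary length at least $\kappa_0w/L$, whose values of $\pi_s$ all produce a fad within $D_0=CL\log(2LM)$ rounds. Here $\kappa_0>0$ does not depend on $A$. There are two cases.

- If $H(y_s;\pi)\notin\mathcal Q$ for some $\pi\in\Pi$, then all values in $\Pi$ within $\delta/(CL)$ of $\pi$ produce ripe states. They form an interval of the required length.
- Otherwise, $-\Gamma'\asymp L$ throughout $\Pi$, and the resulting states form an interval of length at least $1/M$. Apply Lemma 3 to this interval, and pull the subinterval back to $\Pi$.

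Take $A=2/\kappa_0$. The interval in the claim then contains at least $\kappa_0wM/L-1\ge\kappa_0\sqrt M/(2L)$ multiples of $1/M$. By the standard entropy bound for binomial coefficients, each has probability at least
$$(2M)^{-1/2}\exp\left(-\frac{Mw^2}{p(1-p)}\right).$$
Since $Mw^2\le2+2A^2L^2/M=o(L)$, the interval has probability at least $n^{-o(1)}$. Now $\pi_s$ is independent of the later rounds, and the next $D_0$ of these are all typical with probability $1-o(1)$. So a fad follows within $D_0$ rounds with conditional probability at least $n^{-o(1)}$, uniformly in $y_s$.

By (5), any state in $\mathcal T$ falls to $a'$ or below within $CL$ typical rounds. Divide time into blocks of $D=\lceil CL+D_0\rceil+1=n^{o(1)}$ rounds. A block that starts in $\mathcal T$ contains a fad with conditional probability at least $n^{-o(1)}$. The long-run fraction of blocks that start outside $\mathcal T$ is at most $DR\beta=o(1)$. The strong law for bounded martingale differences now gives
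$$\underline V\ge n^{-b}\,n^{-o(1)}/D=n^{-b-o(1)}.$$
Take $b<1-\alpha+\epsilon$. QED

The quality difference and the noise enter the large-deviation estimate through $c$, which cancels from the exponent. A larger $c$ makes each report more informative, but the inferior product then shrinks until correspondingly fewer reports are heard.²

---

² The factor $N^{o(1)}$ can conceal powers of $\log N$. The welfare comparisons here and in Section VI.2 may therefore require much larger samples than the instability itself.

---

## VI. TWO VARIATIONS

### 1. Little Inertia

The exponent $1-\alpha$ suggests that the cost of large samples may not vanish uniformly in $\alpha$. Let $\psi^*=\max\psi\in(0,1)$. The maximum is attained at some $z^*>0$, because $\psi$ vanishes at zero and at infinity.

**THEOREM 4.** Let $M=\infty$.

(a) Suppose that $N(1-\alpha)\to\lambda$, where $1/q_1<\lambda<\infty$. For each initial condition there is a $\kappa>0$ such that, for all large $N$, $y_{2t}\ge\kappa$ for every $t$.

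(b) As $N\to\infty$, the supremum of $\overline V$ over $\alpha$ and $y_0$ converges to $\psi^*/2$. This value is approached by attracting two-cycles.

*Proof.* Suppose that $n(1-\alpha)\to\lambda\in(0,\infty)$. By Lemma 1(c) and the bound $|h_y|\le nh/(y(1-y))$, we have $nH(y)\to\lambda y$ and $nH_y(y)\to\lambda$, uniformly on compact subsets of $(0,1)$. By Lemma 1(b), the second iterate $H^2(y)$ converges to $\psi(\lambda y)$, together with its derivative, on these sets.

In (a), this limit map has slope $\lambda q_1>1$ at zero and takes values in $(0,\psi^*]$ for $y>0$. Fix $\kappa'\in(\max\{y_0,\psi^*\},1)$. For small $\kappa<y_0$, the limit map sends $[\kappa,\kappa']$ into its interior. So does $H^2$ for large $n$.

For (b), take $\lambda=z^*/\psi^*$. The limit map fixes $\psi^*$ and has slope zero there. Hence for large $n$, $H$ has an attracting two-cycle whose points tend to $\psi^*$ and 0.

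For the matching upper bound, consider any subsequence along which $\alpha$ converges. If its limit is below one, then $B\to0$ by Lemma 1(c). If its limit is one, then $B\le\psi^*+o(1)$ by Lemma 1(b) and (c). In that case, for any $\epsilon>0$ and large $n$, every state in $[\epsilon,B]$ is followed by one below $\epsilon$. Lemma 2 then gives $\overline V\le(\psi^*+\epsilon)/2+o(1)$. QED

When $p=1$ we have $q_k=\Phi(-\eta\sqrt k)$, where $\Phi$ is the standard normal distribution function, so $\psi^*\to1/2$ as $\eta\to0$. A product that is slightly worse in every period can thus hold nearly half of the market in every other round, however large the samples are.

### 2. Garbled Reports

Fads arise because the probability of a mistake reacts so sharply to the number of reports. An occasional wild exaggeration weakens this reaction. Suppose that every report, including the agent's own, is distorted by an independent symmetric error $\xi$, whose tail $\Pr(\xi>x)$ is asymptotic to a positive multiple of $x^{-\nu}$, with $\nu>2$. Payoffs and the decision rule are unchanged.

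**THEOREM 5.** Fix $\alpha\in(0,1)$ and the distribution of $\xi$. Suppose that $M=\infty$ or $M/\log N\to\infty$. For all large $N$ and every initial condition, with probability one,
$$\kappa N^{-(1-1/\nu)}\le\underline V\le\overline V\le CN^{-(1-1/\nu)}.$$

*Proof.* Let $h$ and $q_{n,k}$ now refer to the garbled reports. Let $P_n$ be as in Theorem 3, or $\{p\}$ if $M=\infty$. Write $\bar\xi_k$ for the mean of $k$ errors. We use the standard estimate for power-law tails (see Nagaev [1979]): for fixed $x>0$, $\Pr(\bar\xi_k>x)\sim k\Pr(\xi>kx)$ as $k\to\infty$. Thus $\Pr(\bar\xi_k>x)\asymp k^{1-\nu}$ for all $k\ge1$.

Product $f$ wins only if its average report is positive or that of $g$ is negative. For typical $\pi$, the estimate and Chernoff's bound for the ungarbled reports give
$$q_{n,k}\le C\left[(1+k)^{1-\nu}+(1+n-k)^{1-\nu}\right].$$
Conversely, for $1\le k<n$, $f$ wins if its mean error exceeds $\theta$ and the remaining symmetric noise terms together favor it. So $q_{n,k}\ge\kappa k^{1-\nu}$ for every $\pi$. By the same reasoning $1-q_{n,n-1}\ge\kappa$. Hence Lemma 1(a) and (2) still hold.

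Let $K$ be binomial $(n,y)$. We have $\Pr(K<ny/2)\le e^{-ny/8}$, and similarly for $n-K$. Also $\Pr(1\le K\le3ny)\ge2/3-1/e$ when $ny\ge1$. Therefore, for typical $\pi$,
$$h\le C\left[(ny)^{1-\nu}+(n(1-y))^{1-\nu}\right],\qquad h\ge\kappa(ny)^{1-\nu}\ \text{ on }[1/n,1/4].$$
With $\hat y=n^{-(1-1/\nu)}$, we have $(ny)^{1-\nu}=y(\hat y/y)^\nu$. It follows that (3) holds with $a=A_1\hat y$ and $a'=A_2\hat y$, for a small constant $A_1$ and a large constant $A_2$. For $y>1/2$, use the upper bound on $h$ if $n(1-y)\to\infty$, and Lemma 1(a) if $n(1-y)$ is bounded.

Both endpoints of $\mathcal T$ are then of order $\hat y$. As in Theorem 3, the long-run fraction of dates outside $\mathcal T$ is smaller than every power of $1/n$. QED

Under the assumptions of Theorem 3, errors with $\nu>\max\{2,1/\alpha\}$ reduce the long-run loss by a factor of $N^{\alpha-1/\nu+o(1)}$. They raise the share at which inflow and outflow balance, and so keep enough agents using the inferior product for the others to go on learning that it is inferior.

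## VII. CONCLUSION

With large samples and a long memory, word-of-mouth learning repeatedly discards the evidence on which its success depends. The steady state then understates the cost of mistakes by a power of the sample size, and less accurate reports can improve welfare.

The mechanism requires that a positive fraction of agents act at once on the same pool of experience. Theorem 1 shows how much staggering prevents it when memory is infinite: the fraction revising in each round must be kept below about $2/\log N$.

## APPENDIX 1: PROOF OF LEMMA 1

For $1\le k<n$, let $r=\sqrt{k(n-k)/n}$. Let $U$ be the mean of the $k$ signs in the reports on $f$ plus the mean of the $n-k$ signs in the reports on $g$. Then
$$q_{n,k}=E\,\Phi(-W),\qquad W=\eta rU/2,\qquad |W|\le\eta r.\tag{A1}$$
Let $K$ be binomial $(n,y)$, so that $h=Eq_{n,K}$.

(a) By (A1), $q_{n,1}$ and $1-q_{n,n-1}$ are at least $\Phi(-\eta)$. So $h\ge ny(1-y)^{n-1}\Phi(-\eta)$, and the symmetric bound holds for $1-h$.

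(b) For fixed $k$, $q_{n,k}\to q_k$ by the law of large numbers. The binomial laws converge to the Poisson law in total variation. Apply this to $h$ and to
$$h_y/n=\sum_k\binom{n-1}{k}y^k(1-y)^{n-1-k}(q_{n,k+1}-q_{n,k}).$$

(c) Product $f$ wins only if its average report is positive or that of $g$ is negative. Chernoff's bound gives $q_{n,k}\le e^{-\kappa k}+e^{-\kappa(n-k)}$. Now take expectations over $K$.

(d) We use the Gärtner–Ellis theorem (Dembo and Zeitouni [1998], Theorem 2.3.6). It says that if $k^{-1}\log Ee^{ksD_k}$ converges for all $s$ to a finite differentiable function, then $D_k$ satisfies a large deviation principle at speed $k$, whose rate is the Legendre transform of that function.

Let $k\to\infty$ with $k/n\to0$, and let $D_k$ be the average report on $f$ minus that on $g$. The limit function is $\log Ee^{s(X-\mu)}$, evaluated at $\pi=p$. The rate is finite and convex, vanishes at $-2\mu<0$, and equals $-\log\rho$ at zero. Hence
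$$k^{-1}\log q_{n,k}\to\log\rho.\tag{A2}$$

Put $z=ny$. Stirling's formula gives, uniformly for $0\le k\le4z$,
$$\log\Pr(K=k)=-z\chi(k/z)+o(z),\qquad \chi(s)=s\log s-s+1 .$$
On the same range $\log q_{n,k}\le k\log\rho+o(z)$: use (A2) for $k\ge\sqrt z$, and $q_{n,k}\le1$ otherwise. Equality holds at $k=\lceil\rho z\rceil$. The function $s\log\rho-\chi(s)$ has its unique maximum at $s=\rho$, with value $-c>-1$. Also $\Pr(K>4z)\le e^{-z\chi(4)}$ with $\chi(4)>2.5$, so the Cauchy–Schwarz inequality gives $E[K^2;K>4z]=O(z^2e^{-5z/4})$.

It follows that $\log h\sim-cz$. Moreover, under the weights $\Pr(K=k)q_{n,k}/h$, the ratio $K/z$ converges to $\rho$ in mean square. Writing $E^*$ for expectation under these weights, we have
$$\frac{h_y}{h}=\frac{E^*K-z}{y(1-y)},\qquad \frac{h_{yy}}h=E^*\left[\frac{(K-z)^2}{y^2(1-y)^2}-\frac K{y^2}-\frac{n-K}{(1-y)^2}\right].$$
These give the other two estimates.

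(e) Changing one sign from $1$ to $-1$ lowers $W$ by $\eta r/k$ or by $\eta r/(n-k)$. These $n$ decrements sum to $2\eta r$. Since $|W|\le\eta r$ and $r^2\le\min\{k,n-k\}$, the normal density $\phi$ changes by at most the factor $e^{\eta^2}$ over any one of them. Differentiating (A1) one sign at a time therefore gives
$$-\partial q_{n,k}/\partial\pi\asymp r\,E\phi(W).\tag{A3}$$
Since $\phi(x)\le C(1+|x|)\Phi(-x)$, the right side is at most $Ck\,q_{n,k}$ for every $k$.

For a lower bound, again let $k\to\infty$ with $k/n\to0$, and put $m=2p-1\in(0,1)$. By the Gärtner–Ellis theorem, $U$ has a large deviation rate $I$ that is smooth and strictly convex on $(m-1,m+1)$, with its minimum at $2m$. Thus $I'(0)<0$, and we can fix a small $\epsilon\in(0,m)$ with
$$I(\epsilon)>I(2\epsilon)+\eta^2\epsilon^2/2 .$$
Since $q_{n,k}\ge\Pr(U<2\epsilon)\,\Phi(-\eta r\epsilon)$ and $r^2\sim k$, it follows that $\Pr(U<\epsilon)=o(q_{n,k})$. Using $\phi(x)\ge x\Phi(-x)$, we obtain
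$$E\phi(W)\ge(\eta r\epsilon/2)\left(q_{n,k}-\Pr(U<\epsilon)\right)\ge\kappa r\,q_{n,k}.$$
So the quantity in (A3) is at least $\kappa k\,q_{n,k}$ on this range, and it is nonnegative for every $k$. Averaging with the weights from (d) gives $-h_\pi/h\asymp z$. QED

## APPENDIX 2: PROOF OF LEMMA 3

If $J$ contains a point outside $\mathcal Q$, it contains an interval of ripe states of length at least $\min\{d,\delta\}\ge\delta d/L$, and we are done. Otherwise, let $J_t\subset\mathcal T$ be the image of $J$ after $t$ rounds, and let $|J_t|$ be its length. Let $\tau$ be the last date such that $J_0,\dots,J_\tau$ all lie in $\mathcal Q$.

*(i) The date $\tau$ is finite.* For $t<\tau$, $J_t$ does not contain $a'$, since $H(a')\notin\mathcal Q$. Call round $t$ a *decline* if $J_t$ lies above $a'$, and a *rebound* if it lies below. In either case the map is monotone on $J_t$.

By (5), a run of consecutive declines lasts at most $CL$ rounds and changes lengths by a factor $1+o(1)$. By (6), a rebound multiplies lengths by at least $\kappa L$. All lengths are at most $L$. Hence there are at most $\log(2L/d)$ rebounds, and $\tau\le CL\log(2L/d)$.

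*(ii) Distortion is bounded.* We claim that the derivatives, in $\log y$, of the map from $J$ to $J_\tau$ at any two points have ratio at most $C$. The logarithm of this ratio is at most the sum, over $t<\tau$, of the oscillation of $\log|G'|$ on $J_t$.

A decline contributes at most $Cn^{-\gamma/2}|J_t|$. Lengths are nearly constant within a run and grow geometrically from one run to the next. So all declines together contribute $O(n^{-\gamma/2}L^2)$.

At a rebound, (6) gives $|G'|\asymp L$ and $|G''/G'|\le CL$. Its contribution is therefore at most
$$C\min\{1,L|J_t|\}\le C\min\{1,|J_{t+1}|\}.$$
The lengths just after successive rebounds grow by factors of at least $\kappa L$ and never exceed $L$. At most two of them exceed one, and the others sum to at most two. This proves the claim.

*(iii) Part of $J_\tau$ becomes ripe.* Some $v\in J_\tau$ is mapped outside $\mathcal Q$.

Suppose that $|J_\tau|\le2\ell$. Since $|G'|\le CL$ on $\mathcal T$, all points of $J_\tau$ within distance $\delta/(CL)$ of $v$ are mapped to ripe states. They form an interval of length at least $\kappa|J_\tau|/L$.

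Suppose instead that $|J_\tau|>2\ell$. If $v$ is mapped below $\mathcal Q$, then $v<b_1\bar y/(1-\alpha)$. If it is mapped above $\mathcal Q$, then (5) implies $v<a'$, and the same inequality holds. The left endpoint of $J_\tau$ thus lies in $[b_1\bar y,\,b_1\bar y/(1-\alpha))$. Its right endpoint exceeds $b_1\bar y/(1-\alpha)^2$, so $J_\tau$ contains
$$\left[\frac{b_1\bar y}{1-\alpha},\ \frac{\sqrt{b_1b_2}\,\bar y}{1-\alpha}\right].$$
By (5), this interval is mapped below $b_2\bar y$, and hence to ripe states. Its length is a positive constant, and so is at least $\kappa|J_\tau|/L$.

In both cases, (ii) shows that the corresponding subinterval of $J$ has length at least $\kappa d/L$. Each of its points produces a fad by date $\tau+2$. QED
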